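\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MW}{\mathcal{M}_W}
\newcommand{\MF}{\mathcal{M}_{AB}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\DL}{\texttt{Dec-LoRA}}

\title{A Step-Size Barrier for Decentralized Low-Rank Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized Low-Rank Adaptation (\DL), $n$ clients train a weight update $BA$ and average each factor with their neighbors. Its original analysis controls the gradient with respect to the factors. It leaves open the gradient with respect to the weights, evaluated at the average of the clients' products. We study the time average of this squared weight gradient for constant step sizes. We assume smooth losses, almost surely bounded stochastic gradients, bounded factors, and an initial $A$ that is nondegenerate on the inputs the losses use. On a network with spectral gap $1-\beta$, a suitable step size gives the rate $O(1/\sqrt{(1-\beta)T})$ after $T$ rounds. Our main result is a matching lower bound for every constant step size, even with exact gradients. It applies to rings, to dense Erd\H{o}s--R\'enyi graphs, and to server averaging with at least two local updates, once $(1-\beta)T\gtrsim\log^4 n$. In these settings, neither more clients nor more local updates give a worst-case speedup. Above a step-size threshold, client heterogeneity can make $A$ nearly singular and hide a weight gradient of constant size. The hard losses are non-convex and depend on the step size and the horizon, but they work for all well-conditioned initializations at once. Under the same assumptions, a local penalty removes the barrier and recovers the rate of decentralized SGD at any fixed confidence level.
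\end{abstract}

\section{Introduction}

Large language models are commonly adapted to new tasks by training a small number of added parameters. Low-Rank Adaptation (LoRA)~\cite{hu} does this by writing the update of a weight matrix as a product $BA$ of two thin factors. The factors are cheap to transmit, so LoRA suits clients that cannot pool their data. Ghiasvand, Alizadeh, and Pedarsani~\cite{dec} proposed \DL, in which clients take $K$ local steps and then average each factor over a peer-to-peer network.

The analysis in~\cite{dec} distinguishes two measures of stationarity. The first is the gradient of the global loss with respect to the \emph{weights}, at the average of the products $B_iA_i$. The authors identify it as the natural target but find it difficult to bound. They prove an $O(T^{-1/2})$ rate for a second measure, the gradient with respect to the \emph{factors}, assuming that the factors stay bounded. Saadati et al.~\cite{decaf} later obtained $O((nT)^{-1/2})$ for the factor gradient of a closely related method by taking larger steps. This is the linear speedup familiar from decentralized SGD~\cite{lian,kol}.

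We show that such an improvement does not carry over to the weights. A small factor gradient certifies a small weight gradient only while the factors are nondegenerate. Gradient flow guarantees this through a conserved quantity, the imbalance $AA^T-B^TB$~\cite{arora,duhulee,min}. Averaging heterogeneous clients erodes the imbalance. On a fixed network, the step size of~\cite{dec} is of exactly the order in $T$ at which the total erosion becomes a constant.

Our contributions concern constant step sizes $\eta$ under Assumptions~\ref{a1}--\ref{a5}. These are the assumptions of~\cite{dec}, with the gradient bound holding almost surely, together with a necessary rank condition.
\textbf{(1)} We bound the time-averaged squared weight gradient by $O(1/\sqrt{(1-\beta)T})$, using $\eta\asymp\sqrt{1-\beta}/(K\sqrt T)$.
\textbf{(2)} We prove that this rate and this step size are optimal up to constants, for large $T$, on rings, on dense Erd\H{o}s--R\'enyi graphs, and for server averaging with $K\ge2$. For each step size above the threshold we construct losses whose weight gradient stays above a constant throughout the second half of training. On large rings, the step size $1/(K\sqrt T)$ of~\cite{dec} is already above the threshold.
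\textbf{(3)} We show that penalizing changes of the imbalance restores linear speedup for the weight gradient, at any fixed confidence level and without extra communication.

\section{Preliminaries}

\subsection{Low-Rank Adaptation}
We absorb the frozen pre-trained matrix into the loss. The trainable update is then $W=BA\in\R^{d_1\times d_2}$, with $B\in\R^{d_1\times r}$ and $A\in\R^{r\times d_2}$. Training starts from $B=0$ and $A=A_0$. The matrix $A_0$ is usually Gaussian, and all statements below are conditional on it.

\subsection{Decentralized Fine-Tuning via LoRA}
Client $i$ holds a loss $f_i(W)=\E_{\xi}F_i(W;\xi)$, and the global loss is $f=\frac1n\sum_if_i$. The clients communicate through a mixing matrix $Q\in\R^{n\times n}$. The choice $Q=\Pi:=\frac1n\mathbf1\mathbf1^T$ corresponds to a server.

\subsection{Notation}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. A bar denotes an average over clients. Define
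\[
V=\begin{bmatrix}B\\A^T\end{bmatrix},\qquad
H(M)=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad
J=\begin{bmatrix}-I&0\\0&I\end{bmatrix}.
\]
Let $\Phi_i(V)=f_i(BA)$ and $\Phi(V)=f(BA)$, so that $\nabla\Phi_i(V)=H(\nabla f_i(BA))V$. The \emph{imbalance} is $D(V)=V^TJV=AA^T-B^TB$. We will use that $JH(M)$ is antisymmetric for every $M$.

\section{The Algorithm}

We number the local updates by $s=0,\dots,N-1$, where $N=KT$. Put $Q_s=Q$ if $K$ divides $s+1$, and $Q_s=I$ otherwise. All clients start from the same point $V^0$, and \DL{} is the recursion
\begin{equation}\label{alg}
V_i^{s+1}=\sum_j(Q_s)_{ij}\big(V_j^s-\eta H_j^sV_j^s\big),\qquad
H_j^s=H\big(\nabla F_j(B_j^sA_j^s;\xi_j^s)\big).
\end{equation}
We also consider an \emph{anchored} variant. There, each client adds to its stochastic gradient the gradient of
\[
P(V)=\tfrac{\lambda}{4}\|D(V)-D(V^0)\|^2,\qquad\text{namely}\qquad
\nabla P(V)=\lambda JV\big(D(V)-D(V^0)\big).
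\]
This is the balancing penalty of matrix sensing~\cite{tu}, centered at the initial imbalance instead of at zero.

\section{Convergence Analysis}

Let $\bar W^s=\frac1n\sum_iB_i^sA_i^s$. The two measures of~\cite{dec} are
\[
\MW=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar W^{tK})\|^2,\qquad
\MF=\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(\bar V^{tK})\|^2 .
\]
We study $\MW$ under the following assumptions.

\begin{assumption}\label{a1}
Each $f_i$ is $L$-smooth.
\end{assumption}
\begin{assumption}\label{a2}
Given the past, the gradients $\nabla F_i$ are unbiased and independent across clients, with variance at most $\sigma^2$. Almost surely, $\|\nabla F_i\|\le G$. We take $\sigma\le G$.
\end{assumption}
\begin{assumption}\label{a3}
The iterates satisfy $\|V_i^s\|\le C$ for all $i$ and all $s\le N$.
\end{assumption}
\begin{assumption}\label{a4}
The matrix $Q$ is symmetric and doubly stochastic, and $\beta:=\|Q-\Pi\|_2<1$.
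\end{assumption}
\begin{assumption}\label{a5}
$A_0^TA_0\succeq\alpha^2I$ for some $\alpha>0$.
\end{assumption}

\begin{remark}\label{rank}
Assumption~\ref{a5} cannot be dropped. If $A_0$ has a kernel, choose $M$ with $\|M\|=1$ and $MA_0^T=0$, and let $f_i(W)=\sin\operatorname{tr}(M^TW)$. With exact gradients no client ever moves, and $\MW=1$.

The assumption is needed only on the inputs that the task uses. Suppose the $F_i$ depend on $W$ only through $WU$, where $U\in\R^{d_2\times k}$ has orthonormal columns. Then $(B,AU)$ follows~\eqref{alg} for a problem with $k$ columns and the same $\MW$. Our upper bounds therefore cover layers of any width, provided $r\ge k$. Our hard instances have $k=2$, so they embed in any larger layer at any rank $r\ge2$.
\end{remark}

Throughout, $\Lambda=G+LC^2$, $\Delta=GC^2/2$, and $\omega=K/(1-\beta)$.

\begin{theorem}\label{upper}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let $\eta\le\min\big\{\frac1\Lambda,\frac{\alpha\sqrt{1-\beta}}{2GCK\sqrt T}\big\}$. Then \DL{} satisfies
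\[
\MW\le\frac{17}{\alpha^2}\Big(\frac{\Delta}{\eta KT}+\frac{\Lambda\sigma^2C^2\eta}{n}+\Lambda^2G^2C^2\eta^2\omega^2\Big).
\]
In particular, $\eta=\min\{\frac1\Lambda,\frac{\alpha}{2GC}\}\frac{\sqrt{1-\beta}}{K\sqrt T}$ gives $\MW=O\big(1/\sqrt{(1-\beta)T}\big)$, with a constant that depends only on $L,G,C,\alpha$.
\end{theorem}

Section~\ref{sec:lower} shows that the restriction on $\eta$ is necessary up to constants. The anchored variant is not subject to it.

\begin{theorem}\label{anchor}
Fix $p\in(0,1)$. There is $c>0$, depending only on $p,L,G,C,\alpha$, with the following property. Run the anchored variant with
\[
\lambda=\frac{64\Delta}{p\alpha^4},\qquad
\eta=c\min\Big\{\frac{\sqrt n}{\sigma\sqrt N},\ (N\omega^2)^{-1/3}\Big\},
\]
and let Assumptions~\ref{a1}--\ref{a5} hold for this run. Then, with probability at least $1-p$,
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar W^{tK})\|^2
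=O\Big(\frac{\sigma}{\sqrt{nKT}}+\frac1{((1-\beta)T)^{2/3}}\Big),
\]
with a constant that depends only on $p,L,G,C,\alpha$.
\end{theorem}

\subsection{Proof Steps}

On the ball $\|V\|\le C$, the map $V\mapsto BA$ is $C$-Lipschitz and $\|BA\|\le C^2/2$. Hence, on this ball, $\nabla\Phi_i$ is $\Lambda$-Lipschitz and $\Phi(V^0)-\Phi\le\Delta$. The stochastic gradients of $\Phi_i$ have norm at most $GC$ and variance at most $\sigma^2C^2$. Write $\Xi_s^2=\frac1n\sum_i\|V_i^s-\bar V^s\|^2$.

The first lemma is the standard analysis of decentralized SGD~\cite{lian,kol}. We state it for the anchored variant, which is \DL{} when $\lambda=0$, and prove it in Appendix~\ref{app:upper}.

\begin{lemma}\label{sgd}
Let Assumptions~\ref{a1}--\ref{a4} hold, and put
\[
\Psi=\Phi+P,\quad \hat\Lambda=\Lambda+4\lambda C^2,\quad \hat G=GC+2\lambda C^3,\quad
\err=\hat\Lambda\sigma^2C^2\eta/n+\hat\Lambda^2\hat G^2\eta^2\omega^2.
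\]
Then $\Xi_s\le\eta\hat G(\omega-1)$. If $\eta\hat\Lambda\le1$, then $\Psi(\bar V^s)-s\eta\err/2$ is a supermartingale, and
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Psi(\bar V^{tK})\|^2\le\frac{4\Delta}{\eta N}+4\err .
\]
\end{lemma}

The next two lemmas pass from the factors to the weights.

\begin{lemma}\label{transfer}
Under Assumptions~\ref{a1}, \ref{a3} and~\ref{a5}, if $\|D(\bar V^s)-D(V^0)\|_2\le\alpha^2/2$, then
\[
\|\nabla f(\bar W^s)\|^2\le\tfrac4{\alpha^2}\|\nabla\Phi(\bar V^s)\|^2+\tfrac12L^2C^2\Xi_s^2 .
\]
\end{lemma}
\begin{proof}
We have $\bar A\bar A^T\succeq D(\bar V)\succeq A_0A_0^T-\frac{\alpha^2}2I$. The $d_2$-th largest eigenvalue of $\bar A\bar A^T$ is therefore at least $\alpha^2/2$, so $\bar A^T\bar A\succeq\frac{\alpha^2}2I$. It follows that
\[
\|\nabla\Phi(\bar V)\|^2\ge\|\nabla f(\bar B\bar A)\bar A^T\|^2\ge\tfrac{\alpha^2}2\|\nabla f(\bar B\bar A)\|^2 .
\]
The matrix $\bar W-\bar B\bar A=\frac1n\sum_i(B_i-\bar B)(A_i-\bar A)$ has norm at most $\Xi_s^2/2\le C\Xi_s/2$. The claim now follows from smoothness.
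\end{proof}

\begin{lemma}\label{drift}
Under Assumptions~\ref{a1}--\ref{a4}, \DL{} satisfies $\|D(\bar V^{s+1})-D(\bar V^s)\|_2\le2\eta^2G^2C^2\omega$.
\end{lemma}
\begin{proof}
Write $\bar V^{s+1}=\bar V-\eta Z$, where $Z=\bar H\bar V+E$ and $E=\frac1n\sum_iH_i(V_i-\bar V)$. Since $J\bar H$ is antisymmetric, the term $\bar H\bar V$ makes no first-order contribution to the imbalance. The change equals
\[
-\eta(\bar V^TJE+E^TJ\bar V)+\eta^2Z^TJZ .
\]
Now use $\|Z\|\le GC$ and $\|E\|\le G\Xi_s\le\eta G^2C(\omega-1)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{upper}.}
By Lemma~\ref{drift}, the imbalance moves by at most $2\eta^2G^2C^2\omega N\le\alpha^2/2$ over the whole run. Lemma~\ref{transfer} thus applies at every step. Its last term is at most $\err/(2C^2)\le\err/\alpha^2$, because $LC^2\le\Lambda$ and $\alpha\le C$. Lemma~\ref{sgd} with $\lambda=0$ gives the first bound. The second follows by substitution when $(1-\beta)T\ge1$, and from $\MW\le G^2$ otherwise.\hfill$\Box$

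\section{Lower Bound}\label{sec:lower}

For $h,h'\in\R^n$, let $\langle h,h'\rangle=\frac1n\sum_ih_ih_i'$. The network enters the lower bound through
\[
\kappa=\max_{h\in[-1,1]^n,\ \bar h=0}\Big\langle h,\ \frac{K-1}{2K}\,h+\sum_{j\ge1}Q^jh\Big\rangle,
\qquad
\tau=\frac{3+\log n}{1-\beta}.
\]
Note that $\kappa\le1/(1-\beta)\le\tau$. We can now state the main result.

\begin{theorem}\label{lower}
For every $\Gamma\ge1$ there are constants $c_0,C_0,C_1>0$, depending only on $\Gamma$, with the following property. Let $K\ge1$, let $Q$ satisfy Assumption~\ref{a4} with $\kappa>0$, let $T\ge C_1\tau^4/\kappa^3$, and let $\eta>0$. Then there are $1$-smooth, $1$-Lipschitz losses $f_1,\dots,f_n:\R^{3\times2}\to\R$, bounded below, such that the following holds for every $r\ge2$ and every $A_0\in\R^{r\times2}$ with both singular values in $[1/\Gamma,\Gamma]$. With exact gradients, \DL{} satisfies Assumption~\ref{a3} with $C=C_1$, and:
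\begin{enumerate}
\item[(a)] If $\eta\ge C_0/(K\sqrt{\kappa T})$, then for all $N/2\le s\le N$ we have $\|\nabla f(\bar W^s)\|^2\ge c_0$, and the first column of every $A_i^s$ has norm at most $e^{-c_0\eta KT}$.
\item[(b)] If $\eta<C_0/(K\sqrt{\kappa T})$, then $\MW\ge c_0\min\{1,1/(\eta KT)\}$.
\end{enumerate}
In both cases $\MW=\Omega(\sqrt{\kappa/T})$.
\end{theorem}

The losses are chosen before $A_0$. If $A_0$ has independent $\mathcal N(0,1/r)$ entries, one absolute value of $\Gamma$ covers $99\%$ of the draws for every $r\ge2$. Random initialization therefore does not avoid the failure.

\begin{remark}\label{networks}
We have $\kappa\ge\frac1{6(1-\beta)}$ in each of the following cases.
\begin{itemize}
\item \emph{The ring with weights $1/3$ and $n\ge4$.} The vector $h_i=\cos(2\pi i/n)$ has $\langle h,h\rangle=1/2$ and eigenvalue $\beta=1-\frac43\sin^2(\pi/n)\ge1/3$. So $\kappa\ge\frac{\beta}{2(1-\beta)}$.
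\item \emph{A server with $n,K\ge2$.} Take a balanced sign vector $h$, with one zero entry if $n$ is odd. Then $\langle h,h\rangle\ge2/3$ and $\kappa\ge1/6$.
\item \emph{The Laplacian weights $Q=I-2\mathcal L/(3\|\mathcal L\|_2)$ of~\cite{dec}, when $n\ge2$ and $\beta\le1/2$.} Here $Q\succeq I/3$, so the same $h$ gives $\kappa\ge1/3$. This covers Erd\H{o}s--R\'enyi graphs with a fixed edge probability $p_c$, with probability tending to one as $n$ grows. Indeed, their nonzero Laplacian eigenvalues are $(1+o(1))np_c$~\cite{juhasz}, so $\beta\to1/3$.
\end{itemize}
\end{remark}

Combining Theorems~\ref{upper} and~\ref{lower} determines the optimal rate.

\begin{corollary}\label{tight}
Fix $\Gamma\ge1$. Suppose that $\kappa\ge\frac1{6(1-\beta)}$ and $(1-\beta)T\ge216\,C_1(3+\log n)^4$. Then
\[
\inf_{\eta>0}\ \sup\ \MW=\Theta\Big(\frac1{\sqrt{(1-\beta)T}}\Big),
\]
where the supremum is over all instances whose run with step size $\eta$ satisfies Assumptions~\ref{a1}--\ref{a5} with $L=G=1$, $C=C_1$, and $\alpha=1/\Gamma$. The constants depend only on $\Gamma$. The same holds if gradients are required to be exact. On the ring, the rate is $\Theta(n/\sqrt T)$.
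\end{corollary}

\begin{remark}
The step size $1/(K\sqrt T)$ of~\cite{dec} falls under case (a) once $\kappa\ge C_0^2$, and hence on every sufficiently large ring. The linear-speedup step size $\sqrt{n/(KT)}$ falls under case (a) once $nK\kappa\ge C_0^2$. In either situation, as $T\to\infty$, the worst-case $\MF$ tends to zero by Lemma~\ref{sgd}, while the worst-case $\MW$ does not.
\end{remark}

\subsection{Proof Steps}

The complete proof is in Appendix~\ref{app:lower}. We describe its main case here. Let $a_1,a_2$ be the columns of $A$ and let $b_1,b_2,b_3$ be the rows of $B$, so that $W_{jk}=b_j^Ta_k$.

The clients differ only in a linear term proportional to $h_iW_{12}$, which cancels in $f$. Its first-order effect on the averaged factors cancels too. At second order, however, it stretches $b_1$ and $a_2$ and leaves $a_1$ alone. Gradient flow on a common loss cannot do this, because it conserves the imbalance. The following lemma makes the stretching precise.

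\begin{lemma}\label{average}
Fix $M,X\ge1$, let $h$ attain $\kappa>0$, and put
\[
\delta=X/N,\qquad \varepsilon=\sqrt{3\delta/(K\kappa)},\qquad \nu=\tau^2/\sqrt{\kappa^3T}.
\]
Assume that $\nu\le1$. Let $S$ be a matrix with $\|S\|_2\le1$, and let vectors $Y_i^s$ satisfy $Y_i^0=Y^0$ and
\[
Y_i^{s+1}=\sum_j(Q_s)_{ij}\big(Y_j^s-\varepsilon h_jSY_j^s+\delta e_j^s\big).
\]
Suppose that $\|Y_i^s\|,\|e_i^s\|\le M$ for all $i$ and all $s<s_*$, where $s_*\le N$. Then, for all $i$ and all $s\le s_*$,
\[
Y_i^s=Y^0+\delta\sum_{l<s}\big(3S^2\bar Y^l+\bar e^l\big)+O(\nu),
\]
with a constant that depends only on $M$ and $X$.
\end{lemma}

The common part of the losses uses the growing entry $W_{22}$ as a clock, which switches three terms on in turn. The first gives $b_1$ a small component along $a_1$, and the heterogeneity amplifies it. The second pulls $W_{11}$ and $W_{21}$ to zero. By then $b_1$ and $b_2$ are large, so it is $a_1$ that shrinks, and it does so exponentially fast. The third has a constant slope in $W_{31}$. Both $a_1$ and $b_3$ are now exponentially small, so the factors cannot respond to this slope before the run ends.

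\section{Conclusion}

Under bounded factors and a necessary rank condition, \DL{} converges in the weight gradient at rate $1/\sqrt{(1-\beta)T}$. On the networks of Remark~\ref{networks} and for large $T$, no constant step size improves this worst-case rate. The larger steps that accelerate the factor gradient can destroy its link to the weight gradient. Anchoring the imbalance preserves that link, so the barrier comes from the update rule and can be removed while keeping the LoRA parameterization.

\appendix

\section{Related Work}

\subsection{Theoretical LoRA}
The distributed guarantees in~\cite{dec,decaf,fedrot} concern the factor gradient. So do the single-machine results of~\cite{mu,wll}, which dispense with bounded factors. The analyses in~\cite{fedsa,lova} work with the weight gradients of the local losses, and they assume that the factors remain nondegenerate along the trajectory. The method of~\cite{rac} controls the weight gradient by repeatedly resampling one factor and merging the updates. \emph{Theorems~\ref{upper} and~\ref{lower} address when nondegeneracy can be guaranteed for plain factor averaging.}

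\subsection{Lower Bounds under Heterogeneity}
Peng et al.~\cite{peng} bound the progress that rank-limited clients can make in one round. Lower bounds for local SGD, such as~\cite{wps}, exploit the bias caused by client drift. \emph{Our obstruction persists when the rank is sufficient, and at step sizes for which that bias tends to zero.}

\subsection{Sources of the Techniques}
The imbalance is used to bound singular values from below in~\cite{min}, and its drift under gradient descent is controlled in~\cite{xu}. Lemmas~\ref{transfer} and~\ref{drift} adapt these ideas to a network. Hard functions tailored to the step size appear in~\cite{ds}. Delaying the escape from a saddle by first contracting its unstable direction is the idea of~\cite{saddle}. Lemma~\ref{average} uses the classical perturbed test function method~\cite{kushner}.

\section{Proofs of the Upper Bounds}\label{app:upper}

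\textbf{Proof of Lemma~\ref{sgd}.}
On the ball, $\|D(V)-D(V^0)\|\le2C^2$ and $D$ is $2C$-Lipschitz. Hence $\|\nabla P\|\le2\lambda C^3$, and $\nabla P$ is $4\lambda C^2$-Lipschitz. So $\hat G$ bounds the stochastic gradients of $\Phi_i+P$, and $\hat\Lambda$ bounds its smoothness.

An update that has been mixed $j$ times contributes at most $\eta\hat G\beta^j$ to $\Xi_s$. At most $K-1$ updates have $j=0$, and at most $K$ have any other given value of $j$. Therefore $\Xi_s\le\eta\hat G\big(K-1+\frac{K\beta}{1-\beta}\big)=\eta\hat G(\omega-1)$.

Let $m=\frac1n\sum_i\nabla(\Phi_i+P)(V_i^s)$, so that $\|m-\nabla\Psi(\bar V^s)\|\le\hat\Lambda\Xi_s$. Conditionally on the past,
\begin{align*}
\E_s\Psi(\bar V^{s+1})
&\le\Psi(\bar V^s)-\eta\operatorname{tr}\big(m^T\nabla\Psi(\bar V^s)\big)+\tfrac{\hat\Lambda\eta^2}2\big(\|m\|^2+\sigma^2C^2/n\big)\\
&\le\Psi(\bar V^s)-\tfrac\eta2\|\nabla\Psi(\bar V^s)\|^2+\tfrac\eta2\err ,
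\end{align*}
where the second line uses polarization and $\eta\hat\Lambda\le1$. This proves the supermartingale claim. Since $P\ge0=P(V^0)$, summing gives $\frac1N\sum_{s<N}\E\|\nabla\Psi(\bar V^s)\|^2\le\frac{2\Delta}{\eta N}+\err$. Finally, for $0\le k<K$,
\[
\|\nabla\Psi(\bar V^{tK})\|^2\le2\|\nabla\Psi(\bar V^{tK+k})\|^2+2\hat\Lambda^2\hat G^2\eta^2K^2 ,
\]
and the last term is at most $2\err$. Averaging over $t$ and $k$ completes the proof.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{anchor}.}
We have $\eta\le c$ and $\eta N\err\le\hat\Lambda C^2c^2+\hat\Lambda^2\hat G^2c^3$. Choose $c$ so that $\eta\hat\Lambda\le1$ and $\eta N\err\le2\Delta$.

Stop at the first $s$ with $\|D(\bar V^s)-D(V^0)\|>\alpha^2/2$, or at $N$ if there is none. By Lemma~\ref{sgd} and optional stopping, the expected value of $P$ at this time is at most $\Delta+\eta N\err/2\le2\Delta$. Crossing the level $\alpha^2/2$ forces $P>\lambda\alpha^4/16$. So a crossing has probability at most $32\Delta/(\lambda\alpha^4)=p/2$. Without a crossing, Lemma~\ref{transfer} applies at every step.

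The gradients $\nabla\Phi$ and $\nabla P$ are orthogonal, because $V^TH(M)JV$ is antisymmetric and $D(V)-D(V^0)$ is symmetric. Thus $\|\nabla\Phi\|\le\|\nabla\Psi\|$. By Lemma~\ref{sgd} and Markov's inequality,
\[
\frac1T\sum_{t<T}\|\nabla\Phi(\bar V^{tK})\|^2\le\frac{24\Delta}{p\,\eta N}
\]
with probability at least $1-p/2$. Also $\Xi_s^2=O(\err)=O(1/(\eta N))$. The result follows from Lemma~\ref{transfer}, since $1/(\eta N)=O\big(\sigma/\sqrt{nN}+(\omega/N)^{2/3}\big)$.\hfill$\Box$

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{average}}

Let $\theta=\varepsilon K\tau$. The definitions give
\begin{equation}\label{scales}
\theta=\sqrt{3X}\,\nu\kappa/\tau=O(\nu),\qquad
\delta/\varepsilon=\varepsilon K\kappa/3\le\theta,\qquad
N\varepsilon^2K\tau\cdot\theta=(3X)^{3/2}\nu .
\end{equation}

\emph{Consensus.} The operator norm of $Q^j-\Pi$ on $\ell_\infty$ is at most $\min\{2,\sqrt n\beta^j\}$. Splitting the sum at $j=\lceil\frac{\log n}{2(1-\beta)}\rceil$ shows that these norms sum to at most $\tau$ over $j\ge0$. Each local increment is $O(\varepsilon)$, and at most $K$ increments have been mixed exactly $j$ times. Hence
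\begin{equation}\label{consensus}
\max_i\|Y_i^s-\bar Y^s\|=O(\theta)\qquad(s\le s_*).
\end{equation}

\emph{Corrected average.} With $k=s\bmod K$, define
\[
q^s=(K-k)h+K\sum_{j\ge1}Q^jh,\qquad
Z^s=\bar Y^s-\frac{\varepsilon}{n}\sum_iq_i^sSY_i^s .
\]
Both $q^s$ and $q^s-h$ have mean zero and entries bounded by $K\tau$. Therefore $Z^0=Y^0$, and $Z^s-\bar Y^s=O(\theta^2)$ by~\eqref{consensus}. A direct check gives $Q_sq^{s+1}=q^s-h$. Since $Q_s$ is symmetric, the terms of order $\varepsilon$ cancel in the increment of $Z$, leaving
\[
Z^{s+1}-Z^s=\delta\bar e^s+\frac{\varepsilon^2}{n}\sum_i(q_i^s-h_i)h_iS^2Y_i^s-\frac{\varepsilon\delta}{n}\sum_i(q_i^s-h_i)Se_i^s .
\]
Over at most $N$ steps, the last term sums to $O(\theta)$. In the middle term, replacing $Y_i^s$ by $\bar Y^s$ costs $O(N\varepsilon^2K\tau\theta)=O(\nu)$ in total. That term then becomes $\varepsilon^2\gamma_sS^2\bar Y^s$, where $\gamma_s=\langle q^s-h,h\rangle$.

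The numbers $\gamma_s$ are bounded by $K\tau$, and their average over a round is exactly $K\kappa$. Within a round, $\bar Y^s$ moves by $O(\varepsilon K)=O(\theta)$. Replacing $\gamma_s$ by $K\kappa$ therefore costs $O(N\varepsilon^2K\tau\theta)=O(\nu)$ over all complete rounds. It costs $O(\varepsilon^2K^2\tau)=O(\theta^2)$ over a final incomplete round. Since $\varepsilon^2K\kappa=3\delta$, the claim follows from~\eqref{consensus}.\hfill$\Box$

\subsection{Constants}

Let $u,v$ be the columns of $A_0$, and let $\mathcal P$ be the plane they span. All the vectors $a_k$ and $b_j$ stay in $\mathcal P$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\chi'\le2$.

We choose three constants in order. First, $\mu\ge1$ depends on $\Gamma$ and is specified in Step 3 below. Second, $R$ is sufficiently large in terms of $\Gamma$ and $\mu$. Third, $C_1\ge R^{13}$ is sufficiently large in terms of $R$. From now on, $O(\cdot)$ hides constants that depend on $\Gamma$ but not on the choice of $\mu$ or $R$. Set
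\[
X=3\log R,\qquad g=R^{-25},\qquad C_0=2\sqrt{3X},
\]
and take $h,\delta,\varepsilon,\nu$ as in Lemma~\ref{average}. The threshold in Theorem~\ref{lower} is then $\eta=2\varepsilon$. We have $\nu\le C_1^{-1/2}$ and $T\ge C_1\tau$. By~\eqref{scales}, the quantities $\nu$, $\delta$, $\varepsilon$, and $\delta/\varepsilon$ can thus be made as small as needed in terms of $R$. In particular, $2\varepsilon\le1$ and $\delta\le R^{-2}$.

\subsection{The Main Case: $2\varepsilon\le\eta\le R$}

\textbf{The losses.} Let $\rho=R^{24}\delta/\eta$, which is at most $1$ because $\delta/\eta\le\delta/\varepsilon$. Write
\[
z=W_{22},\qquad y=(W_{11}/R^2,\ W_{21}/R^4),\qquad \varrho=\sqrt{\|y\|^2+\rho^2},
\]
and define
\begin{align*}
f_i(W)&=\frac\varepsilon\eta\,h_iW_{12}+\frac\delta\eta\,\varphi(W)+g\,\chi(z/R^{10})\sin W_{31},\\
\varphi(W)&=-2z-R^{-1}(1-\chi(z))\sin W_{11}+\mu\,\chi(z/R^8)\arctan\varrho .
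\end{align*}
The gradient of $\varphi$ is $O(\mu)$ and its Hessian is $O(\mu/\rho)$. Therefore
\[
\|\nabla f_i\|\le\tfrac12+O(\mu\delta/\eta+g)\le1,\qquad
\|\nabla^2f_i\|_2=O(\mu R^{-24}+g)\le\tfrac14 .
\]
To make the losses bounded, replace the variable in each of the two linear terms by a bounded function of it. Take this function to be the identity on $[-R^{26},R^{26}]$, with first two derivatives bounded by $1$. The losses remain $1$-smooth and $1$-Lipschitz, and nothing changes at points with $\|V\|\le R^{13}$.

\medskip\noindent\textbf{The dynamics.} We drop the client index when no confusion arises. Let $\tilde B$ have rows $b_1/R^2$ and $b_2/R^4$, so that $y=\tilde Ba_1$. Put
\[
p_1=\frac{(1-\chi(z))\cos W_{11}}R,\qquad
p_2=\frac{\mu\,\chi(z/R^8)}{(1+\varrho^2)\varrho},\qquad
p_3=\eta g\,\chi(z/R^{10})\cos W_{31}.
\]
Note that $\|p_2y\|\le\mu$. A local update of client $i$ is
\begin{align*}
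b_1&\leftarrow b_1-\varepsilon h_ia_2+\delta(p_1-p_2y_1/R^2)a_1,\\
a_2&\leftarrow a_2-\varepsilon h_ib_1+\delta(2-\zeta)b_2,\\
b_2&\leftarrow b_2+\delta(2-\zeta)a_2-\delta(p_2y_2/R^4)a_1,\\
a_1&\leftarrow(I-\delta p_2\tilde B^T\tilde B)a_1+\delta p_1b_1-p_3b_3,\\
b_3&\leftarrow b_3-p_3a_1 .
\end{align*}
Here $\zeta$ collects the derivatives of the three switches. Since $\eta g/\delta=1/(R\rho)$, it equals
\[
\zeta=\frac{\chi'(z)\sin W_{11}}R+\frac{\mu\chi'(z/R^8)\arctan\varrho}{R^8}+\frac{\chi'(z/R^{10})\sin W_{31}}{R^{11}\rho}.
\]

Let $s_*$ be the first step at which some client violates one of the conditions
\begin{equation}\label{boot}
\|V\|\le R^{13},\qquad \|a_1\|\le2\Gamma,\qquad |W_{31}|\le\rho,
\end{equation}
and let $s_*=N$ if there is no violation. Steps 1--4 concern $s\le s_*$ and use~\eqref{boot} only at earlier steps. They will show that~\eqref{boot} also holds at $s_*$.

For $s<s_*$ we have $|\zeta|\le3/R$. Lemma~\ref{average} applies to $Y=(b_1,a_2,b_2)$, with $SY=(a_2,b_1,0)$ and $M=R^{14}$. Note that $S^2Y=(b_1,a_2,0)$. By the choice of $C_1$, the error term of the lemma has norm at most $R^{-2}$. We call $x=\delta s\in[0,X]$ the \emph{time} of step $s$.

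\medskip\noindent\textbf{Step 1: the clock.}
Let $\psi=(a_2,b_2)$ and $\mathsf M=\big[\begin{smallmatrix}3&2\\2&0\end{smallmatrix}\big]$. The matrix $\mathsf M$ is symmetric, with eigenvalues $4$ and $-1$. Lemma~\ref{average} gives
\[
\Big\|\psi_i^s-\psi^0-\delta\sum_{l<s}\mathsf M\bar\psi^l\Big\|
\le R^{-2}+\delta\sum_{l<s}\Big(\frac3R\max_j\|\psi_j^l\|+\frac{2\Gamma\mu}{R^4}\Big).
\]
Consequently $E_s=\max_i\|\psi_i^s-(I+\delta\mathsf M)^s\psi^0\|$ satisfies
\[
E_s\le R^{-2}+\delta\sum_{l<s}\big((4+3/R)E_l+O(1/R)e^{4\delta l}\big).
\]
The discrete Gr\"onwall inequality yields $E_s=O(X/R)e^{4x}$. Diagonalizing $\mathsf M$ and using $\psi^0=(v,0)$, we obtain for every client
\begin{equation}\label{clock}
a_2=\frac{4e^{4x}+e^{-x}}5\,v+O(X/R)e^{4x},\qquad
b_2=\frac{2e^{4x}-2e^{-x}}5\,v+O(X/R)e^{4x}.
\end{equation}
Hence
\[
z=e^{8x}\Big[\tfrac2{25}\|v\|^2(4+e^{-5x})(1-e^{-5x})+O(X/R)\Big].
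\]
Set $x_1=1/(12\Gamma^2)$, $x_2=1+\log\Gamma$, and $x_3=x_2+\log R$. For large $R$, the formula gives $z\le1$ for $x\le x_1$, $z\le\Gamma^2e^{8x}$ for all $x$, and $z\ge e^{8x}/(4\Gamma^2)$ for $x\ge1$. The switches of every client therefore follow this schedule:
\begin{equation}\label{schedule}
\begin{array}{lll}
\chi(z)&=0\ \text{ for }x\le x_1,&=1\ \text{ for }x\ge x_2;\\
\chi(z/R^8)&=0\ \text{ for }x\le x_2,&=1\ \text{ for }x\ge x_3;\\
\chi(z/R^{10})&=0\ \text{ for }x\le x_3+1,\quad&=1\ \text{ for }x\ge X/2.
\end{array}
\end{equation}
Moreover, $x_3+2<X/2$, and $z\ge2R^{10}$ for $x\ge X/2$.

\medskip\noindent\textbf{Step 2: the row $b_1$ grows along $u$.}
Let $F^l$ be the client average of $(p_1-p_2y_1/R^2)a_1$ at step $l$. Lemma~\ref{average} and Gr\"onwall's inequality give, for every client,
\begin{equation}\label{duhamel}
b_1^s=(1+3\delta)^s\Big(\delta\sum_{l<s}(1+3\delta)^{-l-1}F^l+O(R^{-2})\Big).
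\end{equation}
Before time $x_2$ we have $p_2=p_3=0$ and $F^l=O(1/R)$, so $b_1=O(1/R)$. Each local update in this period moves $a_1$ by $O(\delta/R^2)$, and mixing does not increase the largest distance of $a_1$ from $u$. Thus
\begin{equation}\label{early}
a_1=u+O(R^{-2}),\qquad W_{11}=O(1/R)
\end{equation}
up to and including the first step with $x\ge x_2$.

From time $x_2$ on, $p_1=0$ and $F^l=O(\mu/R^2)$. At all times we can therefore write
\[
F^l=\vartheta_lu/R+O(\mu/R^2),
\]
where $\vartheta_l\in[0,1]$ is the client average of $1-\chi(z)$. By~\eqref{schedule}, $\vartheta_l=1$ up to time $x_1$. Substituting in~\eqref{duhamel} gives, for $x\ge x_2$,
\begin{equation}\label{seed}
b_1=\frac{(1+3\delta)^s}R\big(\vartheta u+O(\mu/R)\big),\qquad \frac{x_1}2\le\vartheta\le\frac13 .
\end{equation}

Consider the window $x_3\le x\le x_3+1$, in which $e^x$ is of order $R$. By~\eqref{clock} and~\eqref{seed}, the rows of $\tilde B$ in this window are $\theta_1u+O(\mu/R)$ and $\theta_2v+O(X/R)$. The scalars $\theta_1,\theta_2$ lie between positive constants that depend only on $\Gamma$. Recall that the singular values of $A_0=[u\ v]$ lie in $[1/\Gamma,\Gamma]$. Hence there is $c_1>0$, depending on $\Gamma$ but not on $\mu$, such that for large $R$
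\begin{equation}\label{cond}
c_1\|w\|\le\|\tilde Bw\|\le\|w\|/c_1\qquad\text{for all }w\in\mathcal P,
\end{equation}
for every client and throughout the window.

\medskip\noindent\textbf{Step 3: the column $a_1$ collapses.}
For $s<s_*$ we have $\|\tilde B\|\le R^{11}$ and $0\le p_2\le\mu/\rho$. Therefore $\delta p_2\|\tilde B\|^2\le\eta\mu/R^2\le1$, and
\begin{equation}\label{contract}
0\preceq I-\delta p_2\tilde B^T\tilde B\preceq I .
\end{equation}
Let $\ell_s$ be the largest value of $\|a_1\|$ over the clients at step $s$. By~\eqref{schedule}, the updates up to time $x_3+1$ leave $b_3=0$. The updates between times $x_2$ and $x_3+1$ have $p_1=p_3=0$, so they do not increase $\ell_s$. By~\eqref{early}, $\ell_s\le2\Gamma$ up to and including the first step after the window.

Inside the window, \eqref{cond} gives $\varrho\le\ell_s/c_1+\rho=O(1)$. The smallest eigenvalue of $p_2\tilde B^T\tilde B$ on $\mathcal P$ is then at least $c_2\mu/(\ell_s+\rho)$, where $c_2\in(0,1]$ depends on $\Gamma$ but not on $\mu$. Together with~\eqref{contract}, this gives
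\[
\ell_{s+1}\le\ell_s\Big(1-\frac{c_2\mu\delta}{\ell_s+\rho}\Big).
\]
Unless $\ell_s$ reaches zero, the quantity $\ell_s+\rho\log\ell_s$ therefore decreases at each step by at least
\[
\frac{c_2\mu\delta\,\ell_s}{\ell_s+\rho}+\frac{c_2\mu\delta\,\rho}{\ell_s+\rho}=c_2\mu\delta .
\]
This quantity starts at no more than $4\Gamma$, and the window contains at least $1/(2\delta)$ steps. We now fix $\mu=2(4\Gamma+1)/c_2$. At the first step after the window, $\rho\log\ell_s\le-1$, that is, $\ell_s\le e^{-1/\rho}$.

\medskip\noindent\textbf{Step 4: the slope stays hidden.}
After the window, $p_1=0$ and $|p_3|\le\eta g$. By~\eqref{contract}, a local update multiplies $\|a_1\|+\|b_3\|$ by at most $1+\eta g$. Mixing does not increase the maximum of this sum over the clients. Since $\eta gN=X/(R\rho)\le1/(2\rho)$, we obtain
\begin{equation}\label{hidden}
\|a_1\|+\|b_3\|\le e^{-1/(2\rho)},\qquad |W_{31}|\le e^{-1/\rho}\le\rho .
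\end{equation}

\medskip\noindent\textbf{Conclusion.}
Steps 2--4 show that $\|a_1\|\le2\Gamma$, $\|b_3\|\le1$, and $|W_{31}|\le\rho$ for all $s\le s_*$. Steps 1 and 2 show that $a_2$, $b_2$, and $b_1$ are $O(e^{4X})=O(R^{12})$. So~\eqref{boot} holds at $s_*$. It is therefore never violated, and Assumption~\ref{a3} holds with $C=R^{13}$.

For $s\ge N/2$, every client has $z\ge2R^{10}$ and $|W_{31}|\le1$. Both inequalities pass to the average $\bar W^s$, so
\[
\frac{\partial f}{\partial W_{31}}(\bar W^s)=g\cos\bar W^s_{31}\ge\frac g2 .
\]
In~\eqref{hidden}, $1/(2\rho)=\eta KT/(2R^{24}X)$. This proves (a) for $2\varepsilon\le\eta\le R$.

\subsection{Large Steps: $\eta>R$}

Give every client the loss
\[
f(W)=\frac{\varphi_1(W_{11})+\varphi_2(z)}\eta+g\,\chi(z/\Gamma^2)\sin W_{31},
\]
where $z=W_{22}$, $\varphi_1'(w)=2\chi(2\Gamma^2w)-1$, and $\varphi_2'(z)=\chi(z/(2\Gamma^2))-1$. For large $R$, this loss is $1$-smooth, $1$-Lipschitz, and bounded below. The clients remain identical.

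The first update gives $a_1=b_1=u$, $a_2=b_2=v$, and $b_3=0$. At this point $W_{11}\ge\Gamma^{-2}$ and $z\le\Gamma^2$. The second update therefore gives $a_1=b_1=b_3=0$, and these three vectors stay zero.

From the second update on, the vector $a_2=b_2$ is multiplied at each step by a factor in $[1,2]$. The factor is $2$ while $z\le2\Gamma^2$, and it is $1$ once $z\ge4\Gamma^2$. So $z\le16\Gamma^2$ always, and $z\ge2\Gamma^2$ after $O(1)$ steps. The factors are thus $O(1)$, and $\partial f/\partial W_{31}=g$ at all steps $s\ge N/2$. This proves (a) for $\eta>R$.

\subsection{Small Steps: $\eta<2\varepsilon$}

Give every client the loss $f(W)=\varphi_3(W_{11})$, where $\varphi_3'=(\chi-1)/2$. It is $1$-smooth, $1$-Lipschitz, and bounded below. We have $a_1\pm b_1=m_\pm u$, where the scalars $m_\pm$ start at $1$ and are multiplied at each step by $1\pm\eta|\varphi_3'(W_{11})|$. Also
\[
W_{11}=\|u\|^2(m_+^2-m_-^2)/4 .
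\]
Since $\eta\le1$, we have $m_-\in(0,1]$. The motion stops once $W_{11}\ge2$, so $m_+\le\frac32\sqrt{8\Gamma^2+1}$ and the factors are $O(1)$.

If $\eta s\le\Gamma^{-2}$, then $m_+^2\le e^{\eta s}\le1+2\eta s$ and $m_-^2\ge1-\eta s$. In that case $W_{11}\le3/4$ and $\|\nabla f\|=1/2$. At least $\min\{T,1/(\Gamma^2\eta K)\}$ rounds begin at such a step, so
\[
\MW\ge\tfrac14\min\{1,\ 1/(\Gamma^2\eta KT)\}.
\]
This proves (b).

Finally, $\kappa\le T$. In case (a) we have $\MW\ge c_0/3$, and in case (b) we have $1/(\eta KT)\ge\sqrt{\kappa/T}/C_0$. Thus $\MW=\Omega(\sqrt{\kappa/T})$ in both cases, which completes the proof of Theorem~\ref{lower}.\hfill$\Box$

\section{Limitations}

The lower bound concerns constant step sizes and the time-averaged measure of~\cite{dec}, with case (a) also covering the last iterate. It does not cover step-size schedules, adaptive optimizers, or selection of the best iterate. The losses in case (a) are non-convex and are built from the parameters of the run. Their constants are very large, so the theorem does not predict how often collapse occurs in practice. The upper and lower bounds match only when $\kappa$ is comparable to $1/(1-\beta)$. The upper bounds use an almost sure gradient bound, where~\cite{dec} uses a second-moment bound; the hard instances satisfy both. Like the result of~\cite{dec}, Theorems~\ref{upper} and~\ref{anchor} assume bounded factors, whereas Theorem~\ref{lower} proves boundedness for its instances.

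\end{document}
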